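# Tableaux for the Description Logic SHIQ with Binary Numbers and an Optimal Exponent for Boundedly Many Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a tableau procedure that decides satisfiability of SHIQ knowledge bases with numbers in binary. On knowledge bases of size $N$ with a bounded number of individuals it runs in time $2^{O(N^2/\log N)}$. We prove, without complexity-theoretic assumptions, that this exponent is optimal up to a constant factor. Under the same restriction, the procedure is optimal for each of the sixteen standard logics between ALC and SHIQ, the exponents being $N$, $N\log N$ and $N^2/\log N$. For arbitrary ABoxes it runs in time $2^{O(N^3/\log^2N)}$, and the degree 3 cannot be lowered unless $\mathrm{NTIME}(n^3)\subseteq\mathrm{DTIME}(2^{n^{3-\delta}})$ for some $\delta>0$.

## 1 Introduction

Reasoners for description logics (DLs) answer most questions about an ontology by testing knowledge bases for satisfiability. We consider this test for SHIQ, which adds four features to ALC: transitive roles (S), role hierarchies (H), inverse roles (I) and qualified number restrictions (Q). The subsets of these features give sixteen logics. Satisfiability is ExpTime-complete in all of them, also with binary numbers, as Tobies [17] showed using automata.

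The classical tableau procedure for SHIQ [10] does not run in exponential time. Nguyen [13] obtained one that does, provided that numbers are written in unary. He combined integer linear feasibility checking with global state caching, a refinement by Goré and Widmann [6] of an idea of Pratt [16]. Nguyen and Golińska-Pilarek [14] adapted the method to SHOQ.

Binary numbers have been handled in related logics. Ding and Haarslev [2] gave an ExpTime tableau procedure with analytic cuts for concept satisfiability in ALCQI. Kupke, Pattinson and Schröder [11] gave a global caching algorithm for Presburger modal logic without converse. Lu and Tan [12] gave an elimination algorithm for two-variable guarded logic with Presburger constraints.

These procedures are optimal in the sense that they run in time $2^{p(N)}$ for some polynomial $p$. To our knowledge, the best possible exponent for SHIQ has not been determined. For example, the usual elimination of transitivity [17] pairs transitive roles with universal restrictions. ExpTime-completeness does not tell us whether this quadratic cost is necessary.

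In this paper we give a tableau procedure for SHIQ with binary numbers, together with lower bounds that apply to every deterministic algorithm. For knowledge bases of size $N$ with a bounded number of individuals, the bounds match:

| Logic | Optimal running time |
|---|---|
| ALCHIQ, SIQ and their sublogics containing ALC | $2^{\Theta(N)}$ |
| SH, SHQ | $2^{\Theta(N\log N)}$ |
| SHI, SHIQ | $2^{\Theta(N^2/\log N)}$ |

This covers concept satisfiability with respect to an RBox and a TBox. Number restrictions, even in binary, do not change the order of the exponent, whereas the interaction of the other three features does. For unrestricted ABoxes our procedure takes time $2^{O(N^3/\log^2N)}$. In that case we prove optimality only of the degree 3, and only conditionally.

The calculus takes its propagation rules from [10], the treatment of requests sent along inverse roles from [6, 13], and the use of integer constraints adjusted for existing neighbours from [2, 13]. The lower bounds follow Fischer and Ladner [4] in combining alternating machines with the time hierarchy theorem. Comparing configurations along transitive roles is familiar from hardness proofs for conjunctive queries [3] and role conjunctions [5]. What is new here is that plain SH and SHI knowledge bases can transmit a superlinear number of bits from one configuration to the next.

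Section 2 fixes notation and treats the integer problem. Section 3 presents the calculus and states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation and Semantics of SHIQ

A *role* is a role name $r$ or its inverse $r^-$. An *RBox* $\mathcal R$ is a finite set of role inclusions $R\sqsubseteq S$ and transitivity axioms. We write $\sqsubseteq_{\mathcal R}$ for the least preorder that contains the inclusions and is preserved by inverting both sides. A role is *transitive* if it or its inverse is declared so. A role $S$ is *simple* if no transitive $T$ satisfies $T\sqsubseteq_{\mathcal R}S$.

Concepts are built from concept names, $\top$ and $\bot$ by $\neg$, $\sqcap$, $\sqcup$, $\exists R.C$, $\forall R.C$ and, for simple $R$, by ${\ge}n\,R.C$ and ${\le}n\,R.C$. A *TBox* $\mathcal T$ is a finite set of axioms $C\sqsubseteq D$ or $C\doteq D$. An *ABox* $\mathcal A$ is a finite set of assertions $a{:}C$, $R(a,b)$ and $a\not\doteq b$. A *knowledge base* is a triple $KB=\langle\mathcal R,\mathcal T,\mathcal A\rangle$, where we assume $\mathcal A\neq\emptyset$. The semantics is the standard one [10, 13], without the unique name assumption.

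The *size* $N$ of $KB$ is its length as a word over a fixed finite alphabet. Numbers are written in binary, and a name is a letter followed by a binary index. Let $k$ be the number of individuals of $\mathcal A$ plus the number of pairs $(a,b)$ occurring in its role assertions. A word of length $N$ contains only $O(N/\log N)$ distinct non-overlapping subwords. Hence both $k$ and the number of roles are $O(N/\log N)$.

We keep concepts in negation normal form. We write $\exists R.C$ as ${\ge}1\,R.C$, also for non-simple $R$. We replace ${\ge}0\,R.C$ by $\top$ and ${\le}0\,R.C$ by $\forall R.\overline C$, where $\overline C$ is the normal form of $\neg C$. The TBox is viewed as a set of concepts that must hold everywhere.

The *at-least* concepts ${\ge}n\,R.C$ and the *at-most* concepts ${\le}n\,R.C$ are together called *counting concepts*. In an interpretation $\mathcal I$, a *witness* of such a concept at $x$ is an element $z\in C^{\mathcal I}$ with $(x,z)\in R^{\mathcal I}$.

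### 2.2 An Integer Feasibility Problem

We need systems of the form
$$\beta_i+\sum_{j=1}^m a_{ij}x_j\ \bowtie_i\ b_i\qquad(1\le i\le l),$$
where $a_{ij}\in\{0,1\}$, $\beta_i,b_i\in\mathbb N$ and ${\bowtie_i}\in\{\le,\ge\}$. A system is *feasible* if it has a solution in $\mathbb N$. Standard dynamic programming (cf. [15]) suffices for our purposes.

**Lemma 2.1.** *Feasibility is decidable in time polynomial in the length of the system and in $\prod_i(b_i+2)$.*

*Proof.* Truncating the $i$-th left-hand side at $b_i+1$ does not change the truth of the $i$-th constraint. Start from the truncation of $(\beta_i)_i$ and compute all vectors reachable by repeatedly adding a column and truncating. Since all entries are nonnegative, these are exactly the truncated vectors of left-hand sides. There are at most $\prod_i(b_i+2)$ of them, and we test each. ∎

## 3 Tableaux for SHIQ

### 3.1 Data Structures and the Tableau Framework

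For an ABox $Y$, let $L_Y(a)=\{C\mid a{:}C\in Y\}$ be the *label* of $a$. An individual $b$ *supports* a counting concept ${\bowtie}\,n\,R.C$ *at* $a$ if $R(a,b)$ and $b{:}C$ belong to $Y$. It is *counted at* $a$ if it supports some at-most concept of $L_Y(a)$ at $a$.

The *closure* of $Y$ is its least extension satisfying the following conditions.

- **(D1)** Every label includes $\mathcal T$.
- **(D2)** $a{:}C\sqcap D$ yields $a{:}C$ and $a{:}D$.
- **(D3)** $R(a,b)$ yields $R^-(b,a)$, and yields $S(a,b)$ whenever $R\sqsubseteq_{\mathcal R}S$.
- **(D4)** $a{:}\forall S.C$ and $S(a,b)$ yield $b{:}C$.
- **(D5)** $a{:}\forall S.C$ and $T(a,b)$ yield $b{:}\forall T.C$ if $T$ is transitive and $T\sqsubseteq_{\mathcal R}S$.

A *clash* is an assertion $a{:}\bot$ or $a\not\doteq a$, or a pair $a{:}A$, $a{:}\neg A$. An *open choice* is a pair of assertions, neither of them in $Y$, of one of two forms:

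- $a{:}C$ and $a{:}D$, where $a{:}C\sqcup D\in Y$;
- $b{:}C$ and $b{:}\overline C$, where $a{:}{\le}n\,R.C$ and $R(a,b)$ belong to $Y$.

An ABox satisfying (D1)–(D5) is *finished* if it has no clash and no open choice.

A tableau is a rooted graph with three kinds of nodes.

- A *complex node* is an ABox over individuals of $\mathcal A$. All its individuals are *active*.
- A *link* is an ABox over two special individuals $p$ (parent) and $c$ (child), together with a set of concepts called its *origin*. Only $c$ is active. The label of $p$ always includes the origin, and the link is *compatible* if the two are equal.
- A *state* is a pair $(X,\beta)$, where $X$ is a set of concepts and $\beta$ maps the counting concepts of $X$ to $\mathbb N$.

Complex nodes and links are *non-states*, and we treat them as ABoxes. For a finished non-state $v$ with an active individual $a$, put $\mathrm{st}(v,a)=(L_v(a),\beta)$, where $\beta(E)$ is the number of individuals supporting $E$ at $a$ in $v$.

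The root is the closure of $\mathcal A$. All nodes are cached globally, so a rule that produces an existing node adds only an edge. We first apply the expansion rules, in any order, until the graph is stable. We then apply the closing rule until no further state can be closed. The tableau is *open* if it has a finished complex node $v$ such that no state $\mathrm{st}(v,a)$ is closed.

### 3.2 An Illustrative Example

**Example 3.1.** Let $E={\le}1000\,r.B$, $D=\forall r^-.E$ and $X=\{{\ge}1\,r.D,\ {\ge}n\,r.B\}$. Let $\mathcal R=\mathcal T=\emptyset$, and let $\mathcal A$ give $a$ the label $X$.

The root is finished. Its state creates one link with $c{:}B$ and one with $c{:}D$. In the second, (D4) adds $p{:}E$, so this link and its extensions are not compatible. No compatible link supports ${\ge}1\,r.D$, and the state will be closed.

The request $p{:}E$ also gives the root a successor in which $a$ has the label $X\cup\{E\}$. The finished links with this origin give $c$ the labels $\{D,B\}$, $\{D,\neg B\}$ and $\{B\}$. Their multiplicities must satisfy
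$$x_1+x_2\ge1,\qquad x_1+x_3\ge n,\qquad x_1+x_3\le1000.$$
The tableau is therefore open exactly when $n\le1000$.

### 3.3 The Tableau Rules

To *extend* a non-state $v$ by some assertions is to give $v$ a successor obtained by adding them and taking the closure. The successor has the same kind as $v$ and, for links, the same origin. The node $v$ itself is not changed.

**The branching rule.**

- **(Br)** If a non-state has no clash but has an open choice, select one such choice. Extend the node by each of the two assertions separately. This is done once per node.

**The rules for a finished non-state $v$.**

- **(Wit)** If $b$ is counted at $a$ and does not support some ${\ge}n\,S.D\in L_v(a)$ at $a$, extend $v$ by $\{S(a,b),\,b{:}D\}$.
- **(Mer)** If $v$ is complex and distinct individuals $b,b'$ are both counted at $a$, give $v$ the successor obtained by replacing $b'$ with $b$ everywhere and taking the closure.
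- **(Cv)** If $a$ is active in $v$ and $w$ is a finished link with origin $L_v(a)$ that is not compatible, extend $v$ by $\{a{:}C\mid C\in L_w(p)\}$.
- **(St)** For each active $a$, give $v$ the successor $\mathrm{st}(v,a)$.

*Explanation.* The first three rules offer alternatives to $v$, which itself remains a candidate. A counted neighbour cannot be duplicated freely, so (Wit) and (Mer) let it serve several purposes. Rule (Cv) answers a request that a child has sent to its parent.

**The transitional rule.**

- **(Tr)** For a state $(X,\beta)$ and each ${\ge}n\,R.C\in X$, add as a successor the link with origin $X$ whose ABox is the closure of $\{p{:}D\mid D\in X\}\cup\{R(p,c),\,c{:}C\}$.

**The closing rule.**

- **(Cl)** For a state $(X,\beta)$, take a variable $x_w$ for every finished compatible link $w$ with origin $X$ such that $\mathrm{st}(w,c)$ is not closed. For every counting concept $E={\bowtie}\,n\,R.C$ in $X$, form the constraint
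$$\beta(E)+\sum\{x_w\mid c\text{ supports }E\text{ at }p\text{ in }w\}\ \bowtie\ n.\tag{1}$$
If this system is infeasible, mark the state *closed*.

### 3.4 Properties of the Tableaux

**Lemma 3.2 (Complexity).** *With numbers in binary, a tableau for $KB$ can be constructed in time*

1. $2^{O(kN^2/\log N)}$ *in general;*
2. $2^{O(kN+N\log N)}$ *if $KB$ contains no inverse roles;*
3. $2^{O(kN)}$ *if $KB$ contains no transitivity axioms or no role inclusions.*

**Theorem 3.3 (Soundness and Completeness).** *A tableau for $KB$ is open if and only if $KB$ is satisfiable.*

**Theorem 3.4 (Lower Bounds).** *Let $f(N)$ be $N$ for ALC, $N\log N$ for SH, and $N^2/\log N$ for SHI. For each of these logics there is $\varepsilon>0$ such that satisfiability is not in $\mathrm{DTIME}(2^{\varepsilon f(N)})$, even if the ABox is a single concept assertion.*

Bounding the number of individuals bounds $k$, so we obtain our main result.

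**Corollary 3.5.** *For knowledge bases with a bounded number of individuals, the tableau procedure achieves the running times in the table of Section 1. For each of the sixteen logics, the exponent is optimal up to a constant factor.*

Lemma 3.2(3) and Theorem 3.4 also show that eliminating transitivity has an inherent, nearly quadratic cost.

**Corollary 3.6.** *No polynomial-time translation maps SHI knowledge bases of size $N$ with one individual to equisatisfiable ALCHIQ knowledge bases of size $o(N^2/\log N)$ with a bounded number of individuals.*

For arbitrary ABoxes, Lemma 3.2(1) and $k=O(N/\log N)$ give time $2^{O(N^3/\log^2N)}$. The next theorem refers to multitape Turing machines.

**Theorem 3.7 (Arbitrary ABoxes).** *If satisfiability of SHI knowledge bases is in $\mathrm{DTIME}(2^{N^{3-\varepsilon}})$ for some $\varepsilon>0$, then $\mathrm{NTIME}(n^3)\subseteq\mathrm{DTIME}(2^{n^{3-\delta}})$ for some $\delta>0$.*

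## 4 Proofs

### 4.1 Complexity

*Proof of Lemma 3.2.* Let $\Gamma_0$ consist of the subconcepts of the normalized knowledge base and their complements. It has $O(N)$ members. All labels are subsets of
$$\Gamma=\Gamma_0\cup\{\forall T.C\mid \forall S.C\in\Gamma_0,\ T\text{ transitive},\ T\sqsubseteq_{\mathcal R}S\}.$$
We have $|\Gamma|=O(N^2/\log N)$, and $\Gamma=\Gamma_0$ in case 3.

An occurrence of a number restriction with number $n$ gives at most two counting concepts in $\Gamma$, with numbers at most $n+1$. Quantifiers give only the number 1. The numerals of $KB$ have total length at most $N$, so the product in Lemma 2.1 is $2^{O(N)}$ for every system (1). Each non-state gives at most $k$ states, and each state is closed at most once. The total time is therefore polynomial in $2^N$ and in the number of non-states.

A link is determined by three subsets of $\Gamma$ and a set of roles. No rule relates previously unrelated individuals, except through merging. A complex node is thus determined by the map recording its merges, at most $k$ labels, and at most $k$ sets of roles. This gives $2^{O(k(|\Gamma|+N))}$ non-states and proves cases 1 and 3.

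Now assume that $KB$ has no inverse roles. In a link, $R(p,c)$ then occurs only for role names, and $R(c,p)$ only for inverse roles. The origin is a label of a finished node, so no rule enlarges the label of $p$. Hence all links are compatible and (Cv) is never applied.

In a complex node, concepts outside $\Gamma_0$ now arise only from (D5). Such a node is the closure of the ABox left after deleting these concepts, and merging preserves this property. So there are $2^{O(kN)}$ complex nodes.

To count links, we record the order of latest occurrences, in the spirit of [7]. Every link is the last in a sequence of links $w_1,\dots,w_l$, where $w_i$ has origin $X_{i-1}$, child label $X_i$ and role set $\rho_i=\{R\mid R(p,c)\in w_i\}$, and where $X_0$ is a label in a complex node. Define:

- for transitive $T$, $\sigma(T)$ as the least $j\in\{0,\dots,l\}$ such that $T\in\rho_i$ for all $j<i\le l$;
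- for $E\in\Gamma_0$, $\mathrm{last}(E)$ as the greatest $j<l$ with $E\in X_j$, or $-1$ if there is none.

We claim that $\forall T.C\in\Gamma\setminus\Gamma_0$ belongs to $X_l$ if and only if $T\in\rho_l$ and there are roles $T\sqsubseteq_{\mathcal R}T'\sqsubseteq_{\mathcal R}S$, with $T'$ transitive, such that
$$\bigl(\forall S.C\in X_0\text{ and }\sigma(T')=0\bigr)\quad\text{or}\quad\bigl(\forall S.C\in\Gamma_0\text{ and }\mathrm{last}(\forall S.C)\ge\sigma(T')\bigr).$$

For sufficiency, apply (D5) along $T'$, using $T$ in the last step. For necessity, trace the applications of (D5) backwards until reaching $\forall S.C\in X_j$ with $j=0$ or $\forall S.C\in\Gamma_0$. This gives transitive roles $T=T_l\sqsubseteq_{\mathcal R}\dots\sqsubseteq_{\mathcal R}T_{j+1}$ below $S$, with $T_i\in\rho_i$. By (D3), $T'=T_{j+1}$ belongs to every $\rho_i$ with $i>j$. Thus $\sigma(T')\le j$, which proves the claim.

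Consequently, $X_l$ is determined by $X_0$, $X_l\cap\Gamma_0$, $\rho_l$ and the relative order of the $O(N)$ numbers $0$, $\sigma(T)$ and $\mathrm{last}(E)$. There are $2^{O(N\log N)}$ such orders. Hence there are $2^{O(kN+N\log N)}$ labels, and a bound of the same form holds for links. ∎

### 4.2 Soundness

**Lemma 4.1.** *If $KB$ has a model $\mathcal I$, then every tableau for $KB$ is open.*

*Proof.* A *valuation* of a non-state $v$ is a map $\mu$ from its individuals to $\Delta^{\mathcal I}$ under which all its assertions hold. Call $(v,\mu)$ *maximal* if $\mu$ does not restrict to a valuation of any non-state successor of $v$ in the final graph.

Each such successor has fewer individuals, or the same individuals and more assertions. So from any non-state with a valuation we can reach a maximal pair. Taking closures preserves valuations. By (Br), the node of a maximal pair $(v,\mu)$ is therefore finished. The rules (Wit), (Mer) and (Cv) give three further properties.

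1. If $b$ is counted at $a$, then $b$ supports at $a$ every at-least concept of $L_v(a)$ of which $\mu(b)$ is a witness at $\mu(a)$.
2. The map $\mu$ is injective on the individuals counted at $a$. (In a link there is at most one.)
3. If $a$ is active, then every finished link with origin $L_v(a)$ that has a valuation sending $p$ to $\mu(a)$ is compatible.

We show that $\mathrm{st}(v,a)$ is never closed when $(v,\mu)$ is maximal and $a$ is active. This suffices, because the root has a valuation.

Suppose that $(X,\beta)=\mathrm{st}(v,a)$ is the first such state to be closed. Put $x=\mu(a)$, and let $B$ be the set of individuals counted at $a$ in $v$.

Let $E\in X$ be an at-least concept and $z$ a witness of $E$ at $x$. The link created for $E$ by (Tr) has the valuation $p\mapsto x$, $c\mapsto z$. From it we reach a maximal pair, whose link we call $w(E,z)$. In this link $c$ supports $E$ at $p$. The link is compatible by property 3, and its state is not yet closed. It therefore has a variable in the system of $(X,\beta)$.

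Call $E$ *free* if, for some witness $z$, the individual $c$ is not counted at $p$ in $w(E,z)$. Starting from zero, assign values to the variables as follows.

- For each free $E={\ge}n\,R.C$, add $n$ to the variable of one such link. This satisfies the constraint of $E$ and contributes to no at-most constraint.
- For each non-free $E={\ge}n\,R.C$, choose $n$ distinct witnesses at $x$. Let $Z$ be the set of all chosen elements outside $\mu(B)$. For each $z\in Z$, fix one non-free $E$ for which it was chosen, put $w_z=w(E,z)$, and add 1 to the variable of $w_z$.

Consider a non-free $E$. A chosen witness in $\mu(B)$ contributes to $\beta(E)$, by property 1 for $v$. A chosen witness $z\in Z$ contributes to the sum in (1), by property 1 for $w_z$, where $c$ is counted at $p$. So the constraint of $E$ holds.

Consider $E={\le}n\,R.C$ in $X$. Every unit on the left of (1) comes from a witness of $E$ at $x$, either $\mu(b)$ with $b\in B$ or some $z\in Z$. These witnesses are distinct, by property 2 and the definition of $Z$. Since $x\in E^{\mathcal I}$, there are at most $n$ of them.

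The system is thus feasible, a contradiction. ∎

### 4.3 Completeness

**Lemma 4.2.** *If a tableau for $KB$ is open, then $KB$ is satisfiable.*

*Proof.* Let $v$ be a finished complex node with no closed state. We extend $v$ to a possibly infinite ABox $Y$, assigning a non-closed state to each individual. An individual $a$ of $v$ gets $\mathrm{st}(v,a)$.

For each individual $y$, fix a solution of the final system of its state. For each variable $x_w$, create $x_w$ fresh children of $y$. For each child $z$, add a copy of $w$ with $p,c$ renamed to $y,z$, and assign $\mathrm{st}(w,c)$ to $z$.

Compatibility ensures that this never changes the label of $y$. Every role assertion of $Y$, together with the labels of its ends, lies in $v$ or in a copy of a finished link. Hence $Y$ is finished. Moreover, the number of individuals supporting a counting concept $E\in L_Y(y)$ at $y$ is exactly the left-hand side of (1).

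Put $Y(R)=\{(y,z)\mid R(y,z)\in Y\}$. Define $\mathcal I$ on the individuals of $Y$ by
$$A^{\mathcal I}=\{y\mid y{:}A\in Y\},\qquad R^{\mathcal I}=Y(R)\cup\bigcup\{Y(T)^+\mid T\text{ transitive},\ T\sqsubseteq_{\mathcal R}R\},$$
where $^+$ denotes transitive closure. By (D3), this respects inverses and role inclusions. For transitive $R$ it gives $Y(R)^+$, and for simple $R$ it gives $Y(R)$.

We show that $y{:}C\in Y$ implies $y\in C^{\mathcal I}$, by induction on the height of $C$. Literals have height 0, so $C$ and $\overline C$ have the same height. The Boolean cases hold because $Y$ is finished.

- For $\forall S.D$, apply (D4) to edges of $Y(S)$. For a longer path in $Y(T)$, apply (D5) along the path and (D4) to its last edge.
- For ${\ge}n\,R.D$, there are at least $n$ supporting individuals, and they are witnesses.
- For ${\le}n\,R.D$, the role $R$ is simple and every $R$-neighbour has $D$ or $\overline D$ in its label. By induction, every witness supports the concept. So there are at most $n$ witnesses.

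Interpret each individual of $\mathcal A$ by its image under the merges leading to $v$. The inequalities hold because $v$ has no clash, and $\mathcal T$ holds by (D1). Thus $\mathcal I$ is a model of $KB$. ∎

Lemmas 4.1 and 4.2 prove Theorem 3.3.

### 4.4 Lower Bounds

#### Delay systems

Fix an input word $\omega$ of length $n$. A relation or function on strings of $O(\log n)$ bits is *cheap* if it has a Boolean circuit of size $n(\log n)^{O(1)}$ that can be built from $\omega$ in polynomial time. Anything computable in time $(\log n)^{O(1)}$ with random access to $\omega$ is cheap, since each access needs one multiplexer.

A *delay system* with *delay* $d$ and *range* $K$ consists of:

- a set $U=\{0,1\}^{O(\log n)}$ of *values* and an initial value $u_0$;
- cheap relations $\theta_0,\theta_1\subseteq U\times U$;
- a constant number of *lanes* $h$, each with cheap functions $\mathrm{out}_h,\mathrm{in}_h:U\to\{0,\dots,K-1\}$.

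A *run* is a map $\lambda:\{0,1\}^*\to U$ that gives the root the value $u_0$, has $(\lambda(z),\lambda(zb))\in\theta_b$ for all $z$ and $b$, and satisfies
$$\mathrm{out}_h(\lambda(z))\le\mathrm{in}_h(\lambda(zz'))\qquad\text{for all }h,z,z'\text{ with }|z'|=d.\tag{2}$$

**Lemma 4.3.** *Let $M$ be a fixed one-tape alternating machine all of whose computations halt. Let $d\ge2$ and $K=2^g\ge2$ be polynomially bounded in $n$. Suppose that $\omega$ and all computations of $M$ on $\omega$ fit into $(d-1)g$ cells. Then one can build in polynomial time a delay system with delay $d$ and range $K$ that has a run if and only if $M$ accepts $\omega$.*

*Proof.* We may assume that every configuration has a 0-successor and a 1-successor, and that halting configurations repeat. Write a configuration as a word in which the scanned cell also carries the machine state. Cut it into blocks $1,\dots,d-1$ of $g$ symbols, and add blank blocks $0$ and $d$. For $0<i<d$, block $i$ of the $b$-successor is determined by $b$ and the blocks $i-1,i,i+1$.

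A node at depth $\tau(d+1)+i$, with $0\le i\le d$, represents block $i$ of the $\tau$-th configuration on its branch. Its value records:

- the number $i$, whether $\tau=0$, and which successor was taken to reach this configuration;
- the machine state, if it has occurred in blocks $0,\dots,i$;
- its own block, a *received* block, and the received blocks of its parent and grandparent.

A block is a tuple of constantly many numbers below $K$. For each component we use two lanes, one for the number $y$ and one for $K-1-y$. The functions $\mathrm{out}_h$ read the node's own block, and the functions $\mathrm{in}_h$ read the received one. Then (2) says that the received block equals the own block of the ancestor at distance $d$. For $\tau\ge1$ and $0<i<d$, the three recorded received blocks are therefore blocks $i+1,i,i-1$ of the preceding configuration.

The relations $\theta_b$ update the records and forbid rejecting states. They require the own block to be blank if $i\in\{0,d\}$. For other $i$, it must come from the initial configuration if $\tau=0$, and be computed from the three received blocks if $\tau\ge1$. After block $d$, the relation $\theta_b$ takes the $b$-successor if the configuration is universal, and permits either successor otherwise. All these conditions are cheap.

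An accepting computation tree gives a run, with identical subtrees wherever no universal choice is made. Conversely, following child 0 inside configurations and both children between them extracts an accepting computation tree from a run. ∎

#### The common part of the encodings

We represent the value of an element by concept names $U_i$. The axioms $U_i\sqsubseteq\forall e.V_i$ and $\neg U_i\sqsubseteq\forall e.\neg V_i$ make it visible at all $e$-successors. Let $\varphi$ be a cheap condition on the values of an element and its $e$-predecessor. Defining one concept name per gate gives a concept name $[\varphi]$ that expresses it. We use constantly many conditions, at a total cost of $n(\log n)^{O(1)}$ in size.

The tree is generated by
$$a:\mathit{Node}\sqcap[\text{the value is }u_0],\qquad \mathit{Node}\sqsubseteq\exists e.(\mathit{Node}\sqcap[\theta_b])\quad(b=0,1).\tag{3}$$
In any model, choosing witnesses repeatedly gives a tree of values that satisfies the definition of a run, except possibly (2). Conversely, every run gives a model of (3).

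It remains to enforce (2). We freely add counters of $O(\log n)$ bits to the values. Each deeply nested concept below uses only constantly many names. We give these names indices of constant length, so the size of the concept is linear in its depth.

**Lemma 4.4.** *For each row below, a delay system with the given parameters can be translated in polynomial time into a knowledge base of the given logic that is satisfiable if and only if the system has a run. The knowledge base has size $O(n^2)$, and its ABox is one concept assertion.*

| Logic | $d$ | $K$ |
|---|---|---|
| ALC | $n^2$ | $2$ |
| SH | $n^2$ | the power of 2 in $[\sqrt n,2\sqrt n)$ |
| SHI | $n^2\lceil n^2/\log n\rceil$ | $2$ |

*Proof for ALC.* For each lane add
$$\mathit{Node}\sqcap[\mathrm{out}_h=1]\sqsubseteq(\forall e.)^d[\mathrm{in}_h=1],$$
where the exponent denotes repetition. This expresses (2) directly. ∎

*Proof for SH.* We transmit a number as a position on a path. Replace each tree node by a *stretch*, a path of $K$ elements with the same value and with *offsets* $0,\dots,K-1$. Accordingly, let $\theta'_b$ copy the value and increase the offset inside a stretch, and apply $\theta_b$ and reset the offset at its end. We also record the parity of the number of preceding stretches. Concept names $G_0,G_1$ express this parity, with subscripts read modulo 2.

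For $0\le i\le K$, introduce a transitive role $T_i\sqsubseteq S$ and a role $e_i\sqsubseteq e$. Let $e_i\sqsubseteq T_j$ for all $j\ne i$. Add a conjunct $P_0$ to the assertion in (3), and replace its inclusions by
$$\mathit{Node}\sqcap P_i\sqsubseteq\exists e_i.(\mathit{Node}\sqcap P_{(i+1)\bmod(K+1)}\sqcap[\theta'_b]).$$
A downward path of between 1 and $K$ edges omits some $e_i$, so its ends are related by $T_i$ and hence by $S$. For each lane and each $\pi\in\{0,1\}$ add
$$\begin{aligned}&\mathit{Node}\sqcap G_\pi\sqcap[\text{offset}=\mathrm{out}_h]\ \sqsubseteq\\&\qquad\forall S.\bigl(\neg G_{\pi+1}\sqcup\forall S.\bigl(\neg G_{\pi+2}\sqcup\dots\forall S.(\neg G_{\pi+d}\sqcup[\text{offset}\le\mathrm{in}_h])\dots\bigr)\bigr).\end{aligned}\tag{4}$$

From a model, extract a tree of stretches. Start at offset $\mathrm{out}_h$ in any stretch and take $d$ steps of exactly $K$ edges each. In this way we can reach the same offset in any stretch $d$ levels below. So (4) implies (2).

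Conversely, replace the nodes of a run by stretches and interpret the roles minimally. A path of more than $K$ edges uses every $e_i$. Thus $S$ relates an element exactly to its descendants at distances $1,\dots,K$. An $S$-step that changes parity enters the next stretch and does not increase the offset. After $d$ such steps the offset is at most the initial $\mathrm{out}_h$, so (2) implies (4).

The role axioms have size $O(K^2\log n)=O(n\log n)$, and the axioms (4) have size $O(d)$. ∎

#### Channels

For SHI we address a bit by a pair consisting of a transitive role and a position in one nested concept. Fix a polynomially bounded $m$ and let $K=2$. Suppose that the value of each tree node cheaply determines a *column* $j\in\{0,\dots,m-1\}$.

Take fresh roles $r$ and $S$. A *channel* is a transitive role $T\sqsubseteq S$, possibly declared symmetric. No channel is included in another. A *sender* and a *receiver* on $T$ for a node $z$ of column $j$ are paths of the respective forms
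$$s_0\xrightarrow{r}s_1\xrightarrow{S}s_2\xrightarrow{r}\cdots\xrightarrow{r}s_{2j+1}\xrightarrow{T}z,$$
$$z\xrightarrow{T}q_{2(m-j)-1}\xrightarrow{r}q_{2(m-j)-2}\xrightarrow{S}\cdots\xrightarrow{r}q_0.$$
The sender has $j+1$ edges labelled $r$, and the receiver has $m-j$. Every new element carries the value of $z$ and its own subscript, called its *index*.

To generate these paths, write $\langle R\rangle$ for a fresh role name included in both $R$ and $e$. Put
$$\mathit{Send}(T)=\exists\langle T^-\rangle.(\mathit{Snd}\sqcap[\text{value copied, index }2j+1]),$$
$$\mathit{Receive}(T)=\exists\langle T\rangle.(\mathit{Rcv}\sqcap[\text{value copied, index }2(m-j)-1]).$$
Let $[\text{next}]$ say that the value is copied and the index decreases by one. Add
$$\mathit{Snd}\sqcap[\text{index odd}]\sqsubseteq\exists\langle r^-\rangle.(\mathit{Snd}\sqcap[\text{next}]),$$
$$\mathit{Snd}\sqcap[\text{index even and positive}]\sqsubseteq\exists\langle S^-\rangle.(\mathit{Snd}\sqcap[\text{next}]),$$
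and the same two axioms with $\mathit{Rcv},r,S$ in place of $\mathit{Snd},r^-,S^-$. Finally, add for each lane
$$\mathit{Snd}\sqcap[\text{index }0,\ \mathrm{out}_h=1]\sqsubseteq\forall r.(\forall S.\forall r.)^m\bigl(\neg\mathit{Rcv}\sqcup[\text{index}>0\text{ or }\mathrm{in}_h=1]\bigr).\tag{5}$$

Say that $z$ *addresses* $z'$ if they have the same column and, for some channel $T$, the node $z$ has a sender on $T$, the node $z'$ has a receiver on $T$, and a possibly empty $T$-path leads from $z$ to $z'$.

**Lemma 4.5.**

1. *In every model of these axioms, if $z$ addresses $z'$, then $\mathrm{out}_h(z)\le\mathrm{in}_h(z')$ for all $h$.*
2. *Take a structure of nodes without $r$-edges, attach disjoint senders and receivers, and close the roles minimally under the role axioms. If the inequalities of part 1 hold whenever $z$ addresses $z'$, then (5) holds.*

*Proof.* For part 1, transitivity gives an $S$-edge from $s_{2j+1}$ to $q_{2(m-j)-1}$. A path labelled $r(Sr)^m$ therefore leads from $s_0$ to $q_0$, and (5) applies.

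For part 2, consider a path labelled $r(Sr)^m$ from the element $s_0$ of a sender on $T$ for a node $z$ of column $j$. It must follow the sender to $s_{2j+1}$, using $j+1\le m$ of its $r$-edges. Its next $S$-step is a $T$-step. The only elements reachable by $T$ that have an outgoing $r$-edge are the first elements of receivers on $T$. So the path enters the receiver of some node $z'$, of column $j'$ say, and must then follow it. It ends at index 0 only if $(j+1)+(m-j')=m+1$, that is, $j=j'$. In that case $z$ addresses $z'$, and the assumed inequality gives (5). ∎

*Proof of Lemma 4.4 for SHI.* Let $m=n^2$ and $t=\lceil n^2/\log n\rceil$, so that $d=tm$. A node at depth $y$ has
$$\text{row }i=y\bmod t,\qquad\text{column }j=\lfloor y/t\rfloor\bmod m,\qquad\text{phase }\phi=\lfloor y/d\rfloor\bmod3.$$
Values store $y\bmod3d$. Row subscripts are read modulo $t$ and phase subscripts modulo 3.

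Introduce $3t$ channels $T_{\phi,i}$, not declared symmetric, and three roles $e_\phi\sqsubseteq e$. Let $e_\phi\sqsubseteq T_{\phi,i}$ and $e_\phi\sqsubseteq T_{\phi-1,i}$ for all $i$. Add a conjunct $P_0$ to the assertion in (3), and replace its inclusions by
$$\begin{aligned}\mathit{Node}\sqcap P_i\sqcap[\text{phase }\phi]\ \sqsubseteq\ &\exists e_\phi.(\mathit{Node}\sqcap P_{i+1}\sqcap[\theta_b])\\&\sqcap\mathit{Send}(T_{\phi,i})\sqcap\mathit{Receive}(T_{\phi-1,i}).\end{aligned}$$

In a tree extracted from a model, let $z$ have phase $\phi$ and row $i$. A descendant $z'$ at distance $d$ has phase $\phi+1$ and the same row and column. Every edge between them leaves a node of phase $\phi$ or $\phi+1$, and so belongs to $T_{\phi,i}$. Thus $z$ addresses $z'$, and Lemma 4.5(1) gives (2).

Conversely, take a run, attach the required senders and receivers, and interpret the roles minimally. If $z$ addresses $z'$, then $z'$ is a descendant with the same row and column and the next phase. Their distance is therefore $d$ modulo $3d$. No tree edge leaving phase $\phi+2$ belongs to $T_{\phi,i}$, so the distance is exactly $d$. By (2) and Lemma 4.5(2), we have a model.

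For any polynomially bounded $t$ and $m$, this construction has size
$$O(t\log n+m)+n(\log n)^{O(1)}.\tag{6}$$
For the present choice this is $O(n^2)$. ∎

*Proof of Theorem 3.4.* Take the parameters of Lemma 4.4 and put $s(n)=(d-1)\log_2K$. In all three cases $s(n)=\Theta(f(n^2))$. The time hierarchy theorem [8] gives a language
$$L\in\mathrm{DTIME}(2^{3s(n)})\setminus\mathrm{DTIME}(2^{s(n)}).$$
By [1], $\mathrm{DTIME}(2^{O(s)})=\mathrm{ASPACE}(s)$ for $s(n)\ge\log n$. With a step counter and tape compression, $L$ is accepted by a one-tape alternating machine that always halts and, for large $n$, uses at most $s(n)$ cells.

Lemmas 4.3 and 4.4 reduce $L$ in polynomial time to knowledge bases of size $N=O(n^2)$. So $f(N)\le\gamma s(n)$ for a constant $\gamma$. An algorithm running in time $O(2^{f(N)/(2\gamma)})$ would put $L$ in $\mathrm{DTIME}(2^{s(n)})$, a contradiction. ∎

### 4.5 Arbitrary ABoxes

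*Proof of Theorem 3.7.* Let $M$ be a nondeterministic multitape machine running in time $O(n^3)$, with halting configurations repeated. We use the computation graphs of Hopcroft, Paul and Valiant [9].

Divide time into $O(n)$ intervals of $n^2$ steps, and each tape into segments of $n^2$ cells. During an interval, each head stays within two adjacent segments. A *schedule* specifies such a pair for every interval and tape. There are $2^{O(n\log n)}$ schedules.

A schedule defines a multigraph whose vertices are the intervals. Each interval has an edge to the next interval. For each of its segments, it also has an edge to the next interval using that segment, if there is one. The degree is bounded, so we can colour the edges with constantly many colours such that edges sharing a vertex have different colours.

Label the edges by bit strings of length $O(n^2)$. An edge of the first kind carries a machine state and head positions, and an edge of the second kind carries the contents of a segment. A vertex *passes* if $M$ can get from its incoming data to its outgoing data in $n^2$ steps within the scheduled segments. Missing incoming data come from the initial configuration, and the last interval must end in acceptance. Then $M$ accepts $\omega$ if and only if some schedule has a labelling under which all vertices pass.

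A fixed halting nondeterministic one-tape machine $M'$ performs this test in space $O(n^2)$. It receives $\omega$, an $O(\log n)$-bit description of the vertex and its incident edges, and the edge labels on separate tracks, one per colour.

Fix a schedule. Take $t=n$ and $m=O(n)$ such that $d=tm$ exceeds the space used by $M'$. Apply Lemma 4.3 to $M'$ with $K=2$ and two changes. The vertex description is now a part of the value that is passed on unchanged, and the colour tracks of the initial configuration may hold arbitrary bits. Use the SHI encoding above, with one individual per vertex, each asserted to have its own initial value.

It remains to make adjacent vertices agree on edge labels. For each colour $\kappa$, add a fresh copy of the sender and receiver axioms and of (5), set up as follows.

- There are symmetric channels $T^\kappa_i$ for $0\le i<t$. Each includes $e_0,e_1,e_2$ and a new role $F_\kappa$.
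- The ABox contains $F_\kappa(a,b)$ for every edge $(a,b)$ of colour $\kappa$.
- Each node of depth less than $d$ and row $i$ has a sender and a receiver on $T_i^\kappa$.
- There are two lanes. In one, both $\mathrm{out}$ and $\mathrm{in}$ are the node's bit on track $\kappa$. In the other, both are its complement.

In a model, nodes of equal depth less than $d$ below $\kappa$-adjacent individuals address each other. By Lemma 4.5(1), their bits on track $\kappa$ agree. The initial configurations thus give an edge labelling under which all vertices pass.

Conversely, given such a labelling, take for each vertex a run with the corresponding initial configuration on all branches. Each connected component of $T^\kappa_i$ meets either one tree or the two trees at the ends of an edge of colour $\kappa$. Row and column determine a depth less than $d$. Nodes that address each other on these channels therefore carry the same bit, and Lemma 4.5(2) gives a model.

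By (6), and because the ABox has $O(n)$ assertions of polylogarithmic size, we have $N=n(\log n)^{O(1)}$. We may assume $\varepsilon<1$. Trying all schedules then takes time
$$2^{O(n\log n)}\cdot2^{N^{3-\varepsilon}}=O\bigl(2^{n^{3-\varepsilon/2}}\bigr).\qquad∎$$

## 5 Concluding Remarks

We have strengthened the main result of [13] by removing the restriction to unary numbers and, for boundedly many individuals, by attaining the optimal exponent up to a constant factor. In that setting the same calculus is optimal for all sixteen logics, which fall into three provably different levels of difficulty within ExpTime.

For arbitrary ABoxes our cubic lower bound is conditional, and making it unconditional would separate P from NP. Indeed, Lemma 4.2 uses only a finished ABox containing an image of $\mathcal A$, and a set of finished compatible links over which all the relevant systems are feasible. These can be guessed and checked in time $2^{O(N^2/\log N)}$. If P = NP, padding gives a deterministic bound of the same form. We leave open the precise logarithmic factors for arbitrary ABoxes.

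The procedure has not been implemented. It closes states only after expansion has ended, which keeps the proofs short. A practical version should interleave the two phases, as [13] does.
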